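# Characterizing KKT and FJ conditions by hidden convexity under several constraints and an index gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Mastroeni proved that, for a differentiable problem with a geometric constraint set and one inequality constraint, the Karush-Kuhn-Tucker (KKT) conditions hold exactly when a certain image of the contingent cone is convex and its closure misses a half-line. With two constraints, convexity is no longer necessary. We extend their characterization, for the closed image, to any finite number of inequalities and equalities under a topological assumption. We require that the nonempty descent cones of the linearized Lagrangians have no reduced homology up to degree $d-2$, where $d$ is the dimension of the set of Mordukhovich multipliers of the linearized problem. This is void when $d\le1$, in particular for one constraint. Under this assumption, a closed image missing the half-line is convex or has a convex complement, and the KKT conditions can be tested one constraint at a time. None of the degrees in the assumption can be omitted. We also determine the geometric constraint sets for which the characterization holds for all problems with $m$ constraints. Fritz John (FJ) conditions and complementarity constraints are treated as applications.

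**Keywords:** KKT conditions, FJ conditions, hidden convexity, theorems of the alternative, nonconvex optimization, complementarity constraints.

**AMS subject classification:** 90C26, 90C46, 90C33, 49J53.

## 1 Introduction

When a constraint set has a nonconvex contingent cone, a local solution may have no multipliers relative to that cone, even if all the functions are linear. It is therefore natural to ask for conditions that are both necessary and sufficient for such multipliers to exist.

Consider the problem

$$\min\{f(x):\ g_i(x)\le0,\ i\in I,\quad g_i(x)=0,\ i\in J,\quad x\in X\},\tag{1.1}$$

where $I,J$ partition $\{1,\dots,m\}$, $m\ge1$, the set $X\subseteq\mathbb R^n$ is arbitrary, and the functions are Fréchet differentiable at $\bar x\in X$. We list only active constraints, so $g_i(\bar x)=0$ for all $i$. The KKT conditions require that

$$\nabla f(\bar x)+\sum_{i=1}^m\lambda_i\nabla g_i(\bar x)\in[T(X;\bar x)]^*,\qquad\lambda_i\ge0,\ i\in I,\tag{1.2}$$

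where $T(X;\bar x)$ is the contingent cone and the star denotes the positive polar.

Flores-Bazán and Mastroeni [6] studied (1.2) for $J=\emptyset$ through the image of $T(X;\bar x)$ under the derivative of $(f,g_1,\dots,g_m)$, enlarged by the nonnegative orthant. Denote the closure of this set by $\mathcal E$. By [6, Theorem 4.1], multipliers exist if and only if $(-1,0)\notin\overline{\rm co}\,\mathcal E$. For $m=1$ their result is stronger [6, Theorem 5.2]: multipliers exist if and only if

$$\mathcal E\text{ is convex and }(-1,0)\notin\mathcal E.\tag{1.3}$$

Thus the KKT conditions force a hidden convexity. Cárcamo and Flores-Bazán [4] treated one equality constraint. In both cases the image is planar, and the necessity of convexity fails with two inequalities [6, Example 4.4].

Our aim is to find what replaces planarity. Let $d\le m$ be the dimension of the set of Mordukhovich multipliers of the linearized problem. Our assumption (H) concerns the cones of tangent directions along which a Lagrangian decreases to first order. It asks that these cones, when nonempty, have no reduced homology up to degree $d-2$. It imposes nothing when $d\le1$ and means path-connectedness when $d=2$. We prove the following.

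- Under (H), the KKT conditions are equivalent to (1.3) for every $m$. They are also equivalent to the existence of a multiplier for each constraint separately, the others being penalized (Theorem 4.2).
- Under (H), if $(-1,0)\notin\mathcal E$ and the KKT conditions fail, then the complement of $\mathcal E$ is convex (Theorem 3.5). When computed on the image itself, (H) is also necessary for this alternative (Proposition 5.2).
- The equivalence between (1.2) and (1.3) holds for all $f,g_1,\dots,g_m$ if and only if every linear image of $T(X;\bar x)$ in $\mathbb R^m$ has convex closure (Theorem 5.1).

Relations between convexity and the topology of sections go back to Aumann [2] and Kuiper [10]. Connected level sets appear in the minimax theorems of Ricceri [12] and in the study of planar images by Ramachandran, Shu and Wang [11]. Agrachev and Lerario [1] compute the homology of quadratic systems from an index on the space of multipliers. Chandrasekaran, Duff, Rodriguez and Shu [5] obtain hidden convexity on a compact space from a continuous selection of optimizers of the Lagrangian. Their criterion forces convexity, whereas (H) allows both convex and nonconvex images, and the KKT conditions distinguish between them. Sufficient conditions for multipliers relative to the regular normal cone can be found in [3].

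Section 2 introduces the index used to state (H), and Section 3 proves the alternative for the image. The KKT and FJ conditions are characterized in Section 4. Section 5 contains the two converse results, and Section 6 deals with complementarity constraints.

## 2 Basic definitions and preliminary results

Cones contain the origin and need not be convex. We write $C^*=\{\xi:\xi^\top v\ge0\ \forall v\in C\}$ and $\sigma_S(b)=\sup_{\lambda\in S}\lambda^\top b$. The dimension of a set is that of its affine hull, and $\dim\emptyset=-1$. The cone $T(X;\bar x)$ consists of the limits of $t_k(x_k-\bar x)$ with $t_k>0$, $x_k\in X$ and $x_k\to\bar x$. The regular normal cone is $-[T(X;\bar x)]^*$. The Mordukhovich cone $N_M(X;\bar x)$ consists of the limits of regular normals at points of $X$ tending to $\bar x$.

Throughout, $B\subseteq\mathbb R^n$ is a closed cone, the main case being $B=T(X;\bar x)$. A regular normal to $B$ at $x$ is orthogonal to $x$ and is a regular normal at $tx$ for every $t>0$. Hence

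$$-B^*\subseteq N_M(B;0),\qquad N_M(B;x)\subseteq N_M(B;0)\cap x^\perp\quad\forall x\in B.\tag{2.1}$$

We also use that the Mordukhovich cone of a product of closed sets is the product of their Mordukhovich cones [14, Proposition 6.41].

Let $a=\nabla f(\bar x)$, and let $G$ be the matrix with rows $G_i=\nabla g_i(\bar x)^\top$. Set

$$P=\{q\in\mathbb R^m_+:q_i=0,\ i\in J\},\qquad F(v)=(a^\top v,Gv),\qquad\ell(\lambda)=a+G^\top\lambda.$$

We call $(B,a,G,P)$ the *data*. Their *image set* is

$$\mathcal E=\overline{F(B)+(\mathbb R_+\times P)}.$$

The sets of KKT multipliers and of Mordukhovich multipliers are

$$\Lambda_0=\{\lambda\in P^*:\ell(\lambda)\in B^*\},\qquad\Lambda_M=\{\lambda\in P^*:-\ell(\lambda)\in N_M(B;0)\}.$$

Both are closed, and $\Lambda_0\subseteq\Lambda_M$. Put $d=\dim\Lambda_M$. If $L$ is a subspace with $B+L\subseteq B$, then $N_M(B;0)\subseteq L^\perp$. Differences of elements of $\Lambda_M$ are then orthogonal to $G(L)$, so

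$$d\le m-\dim G(L).\tag{2.2}$$

Homology is singular, with coefficients in a fixed field; see [8, 16].

**Definition 2.1.** For a relatively open set $D\subseteq B$, let
$$\operatorname{ind}D=\inf\{j\ge0:H_j(B,D)\ne0\}\in\{0,1,\dots,+\infty\}.$$
The *index* $\operatorname{ind}_B(\xi)$ of $\xi\in\mathbb R^n$ is that of its *descent cone* $\{v\in B:\xi^\top v<0\}$.

This is the lowest degree of a nonzero critical group in the sense of Morse theory. Since $B$ is contractible, $\operatorname{ind}D=0$ if and only if $D=\emptyset$. For $D\neq\emptyset$ and $j\ge1$ we have $H_j(B,D)\cong\widetilde H_{j-1}(D)$. In particular, $\operatorname{ind}D\ge2$ means that $D$ is nonempty and path-connected.

Our assumption is the following index gap:

$$\operatorname{ind}_B(\ell(\lambda))\notin\{1,\dots,d-1\}\qquad\forall\lambda\in P^*\cap\operatorname{aff}\Lambda_M.\tag{H}$$

**Lemma 2.2.** *(a) If $B$ is convex, then $\operatorname{ind}_B(\xi)$ is $0$ for $\xi\in B^*$ and $+\infty$ otherwise.*

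*(b) For closed cones $B_1,B_2$, one has $\operatorname{ind}_{B_1\times B_2}(\xi_1,\xi_2)=\operatorname{ind}_{B_1}(\xi_1)+\operatorname{ind}_{B_2}(\xi_2)$.*

*Proof.* Part (a) holds because nonempty convex sets are contractible.

For (b), let $D_1,D_2,D$ be the three descent cones and let $U=(D_1\times B_2)\cup(B_1\times D_2)$, so that $D\subseteq U$. For $t\in[0,1]$ define
$$h_t(v_1,v_2)=(c_1v_1,c_2v_2),\qquad c_i=1-t+t\max\{-\xi_i^\top v_i,0\}.$$
Then $h_0$ is the identity, each $h_t$ preserves both $U$ and $D$, and $h_1(U)\subseteq D$. The inclusion $D\subseteq U$ is therefore a homotopy equivalence. The Künneth formula for open pairs gives
$$H_*(B_1\times B_2,D)\cong H_*(B_1,D_1)\otimes H_*(B_2,D_2),$$
which proves (b). $\square$

**Remark 2.3.** Slack variables replace the data by $(B\times P,(a,0),(G\ \ \mathrm{Id}),\{0\})$. This leaves $\mathcal E$, $\Lambda_0$ and $\Lambda_M$ unchanged. By Lemma 2.2, the index at $\lambda$ is unchanged for $\lambda\in P^*$ and is infinite otherwise. Thus (H) is unchanged as well.

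The second condition in (1.3) will be used repeatedly:

$$(-1,0)\notin\mathcal E.\tag{R}$$

It holds whenever $\Lambda_0\ne\emptyset$, since $t+\lambda^\top b\ge0$ for $(t,b)\in\mathcal E$ and $\lambda\in\Lambda_0$. It implies that, for some $\rho>0$,

$$t\ge-\rho\|b\|\qquad\forall(t,b)\in\mathcal E.\tag{2.3}$$

Indeed, if $(t_k,b_k)\in\mathcal E$ and $t_k<-k\|b_k\|$, then $(t_k,b_k)/|t_k|\to(-1,0)$. Under (R), therefore, $\mathcal E$ is the epigraph of
$$p(b)=\inf\{t:(t,b)\in\mathcal E\}\in\mathbb R\cup\{+\infty\}.$$
This function is lower semicontinuous and positively homogeneous, and $p(0)=0$. We write $p_\lambda(b)=p(b)+\lambda^\top b$.

## 3 A theorem of the alternative for the image set

In Lemmas 3.1–3.4 we assume $P=\{0\}$, as Remark 2.3 permits. For a nonempty compact convex set $S\subseteq\mathbb R^m$, let

$$D(S)=\{v\in B:\ell(\lambda)^\top v<0\ \ \forall\lambda\in S\}=\{v\in B:a^\top v+\sigma_S(Gv)<0\}.$$

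This set is open in $B$. We call $S$ *blocking* if $D(S)=\emptyset$. Under (R), this is equivalent to $p+\sigma_S\ge0$.

The first proof adapts the bisection argument used for the Jordan-Brouwer theorem; compare [8, Proposition 2B.1].

**Lemma 3.1.** *Every nonempty compact convex set $S\subseteq\mathbb R^m$ contains a point $\lambda$ such that*
$$\operatorname{ind}_B(\ell(\lambda))\le\operatorname{ind}D(S)+\dim S.$$

*Proof.* We use induction on $s=\dim S$. The case $s=0$ is trivial. Let $s\ge1$ and $j=\operatorname{ind}D(S)<\infty$, and suppose that $\operatorname{ind}_B(\ell(\lambda))\ge j+s+1$ throughout $S$. By induction, every nonempty compact convex $S_0\subseteq S$ of dimension less than $s$ satisfies $H_{j+1}(B,D(S_0))=0$.

Choose a coordinate whose range on $S$ is longest, and cut $S$ at the midpoint of that range. Let $S',S''$ be the closed halves and $S_0=S'\cap S''$, so that $\dim S_0<s$. Then
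$$D(S)=D(S')\cap D(S''),\qquad D(S_0)=D(S')\cup D(S'').$$
For the second equality, observe that an affine function which is nonnegative at a point of each half is nonnegative where the segment joining these points meets $S_0$.

The relative Mayer-Vietoris sequence contains
$$0=H_{j+1}(B,D(S_0))\to H_j(B,D(S))\to H_j(B,D(S'))\oplus H_j(B,D(S'')).$$
Hence a nonzero class $z\in H_j(B,D(S))$ stays nonzero for one of the halves.

Repeating the cut, we obtain nested sets $S^k$, with diameters tending to zero, such that $z$ stays nonzero in every $H_j(B,D(S^k))$. Let $\lambda$ be their common point. The open sets $D(S^k)$ increase to $D(\{\lambda\})$. Since singular chains have compact support, $z$ stays nonzero in $H_j(B,D(\{\lambda\}))$. Thus $\operatorname{ind}_B(\ell(\lambda))\le j$, a contradiction. $\square$

The next lemma is a conic version of a known principle: the multipliers control the variation of the value function (compare [13]).

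**Lemma 3.2.** *If $S$ is blocking, then $S\cap\Lambda_M\neq\emptyset$ and $\operatorname{co}(S\cap\Lambda_M)$ is blocking.*

*Proof.* The sublinear function $\sigma=\sigma_{\ell(S)}$ is nonnegative on $B$. Fix $v\in B$ and $\varepsilon>0$. On $B$ we have
$$\psi(x):=\sigma(x-v)+\varepsilon\|x\|\ge\varepsilon\|x\|-\sigma(v),$$
so $\psi$ has a minimizer $x$ on $B$. As $\psi$ is finite and convex, $0\in\partial\psi(x)+N_M(B;x)$ by [14, Theorem 8.15]. Hence there are $\lambda\in S$ and $u$ with $\|u\|\le1$ such that
$$\ell(\lambda)^\top(x-v)=\sigma(x-v),\qquad u^\top x=\|x\|,\qquad-\ell(\lambda)-\varepsilon u\in N_M(B;x).$$
By (2.1), the last vector belongs to $N_M(B;0)$ and is orthogonal to $x$. It follows that
$$-\ell(\lambda)^\top v=\psi(x)\le\psi(v)=\varepsilon\|v\|.$$
Letting $\varepsilon\to0$ along a subsequence, we find $\lambda\in S\cap\Lambda_M$ with $\ell(\lambda)^\top v\ge0$. Since $v$ was arbitrary and $S\cap\Lambda_M$ is compact, the result follows. $\square$

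**Lemma 3.3.** *Assume (R). Let $C,\Pi\subseteq\mathbb R^m$ be closed cones, and suppose that $p_\lambda>0$ on $(C\cap\Pi)\setminus\{0\}$. Then there is $\gamma>0$ such that*
$$p_\lambda(u)+\gamma\operatorname{dist}(u,\Pi)\ge0\qquad\forall u\in C.$$

*Proof.* Otherwise there are unit vectors $u_k\in C$ with $p_\lambda(u_k)+k\operatorname{dist}(u_k,\Pi)<0$. By (2.3), $\operatorname{dist}(u_k,\Pi)\to0$. A cluster point $u$ is then a unit vector of $C\cap\Pi$, and $p_\lambda(u)\le0$ by lower semicontinuity. This contradicts the assumption. $\square$

When $\Pi$ is convex, $u\mapsto\lambda^\top u+\gamma\operatorname{dist}(u,\Pi)$ is the support function of

$$S(\lambda,\Pi,\gamma)=\lambda+\{w\in-\Pi^*:\|w\|\le\gamma\}.\tag{3.1}$$

**Lemma 3.4.** *Assume (R), and assume that every blocking set of dimension less than $m$ meets $\Lambda_0$.*

*(a) If $-p(-b)<t<p(b)$, then $t=-\lambda^\top b$ for some $\lambda\in\Lambda_0$.*

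*(b) If $\Lambda_0\ne\emptyset$, then $p(b)=\sup_{\lambda\in\Lambda_0}(-\lambda^\top b)$ for all $b$.*

*Proof.* (a) Necessarily $b\ne0$. Choose $\mu$ with $\mu^\top b=-t$. Then $p_\mu(b)>0$ and $p_\mu(-b)>0$. By Lemma 3.3 with $C=\mathbb R^m$, some set $S(\mu,\mathbb Rb,\gamma)$ is blocking. It lies in the hyperplane $\mu+b^\perp$, so it contains the required $\lambda$.

(b) Denote the supremum by $\hat p(b)$. Clearly $\hat p\le p$. For any $\lambda\in\Lambda_0$ we also have $-p(-b)\le-\lambda^\top b\le\hat p(b)$. If $\hat p(b)<t<p(b)$, then (a) gives $t\le\hat p(b)$, which is absurd. $\square$

We now return to a general $P$. The two descriptions of $\mathcal E$ below differ in their quantifier.

**Theorem 3.5.** *Assume (H) and (R). Then exactly one of the following holds.*

*(a) $\Lambda_0\ne\emptyset$, and*
$$\mathcal E=\{(t,b):t+\lambda^\top b\ge0\text{ for all }\lambda\in\Lambda_0\}.$$
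*In particular, $\mathcal E$ is convex.*

*(b) $\Lambda_0=\emptyset$, $d\ge1$, and there is a compact convex set $\Lambda\subseteq\operatorname{co}\Lambda_M$ of dimension $d$ such that*
$$\mathcal E=\{(t,b):t+\lambda^\top b\ge0\text{ for some }\lambda\in\Lambda\}.$$
*In particular, $\mathcal E$ is not convex and its complement is convex. Moreover, $\operatorname{ind}_B(\ell(\lambda))=d$ for some $\lambda\in\Lambda$.*

*Proof.* By Remark 2.3 we may take $P=\{0\}$.

*Step 1: reduction to $d=m$.* Let $b\ne0$ and $t<p(b)$, and choose $\mu$ with $\mu^\top b=-t$. By Lemma 3.3, some set $S=S(\mu,\mathbb R_+b,\gamma)$ is blocking, and $\sigma_S(b)=-t$. By Lemma 3.2, it contains a blocking subset $S'$ of $\operatorname{co}\Lambda_M$, for which $t\le-\sigma_{S'}(b)\le p(b)$. Hence $\Lambda_M\ne\emptyset$ and

$$p=\sup\{-\sigma_{S'}:\ S'\subseteq\operatorname{co}\Lambda_M\text{ is blocking}\}.\tag{3.2}$$

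Write $\operatorname{aff}\Lambda_M=\bar\lambda+V$, and let $\pi$ be the orthogonal projection onto the subspace $V$. Formula (3.2) gives $p_{\bar\lambda}=p_{\bar\lambda}\circ\pi$. If $d=0$, then $p_{\bar\lambda}=0$, so $\Lambda_0=\{\bar\lambda\}$ and (a) holds.

If $d\ge1$, consider the data $(B,\ell(\bar\lambda),\pi G,\{0\})$, with $V$ identified isometrically with $\mathbb R^d$. Their Lagrangian gradient at $\mu\in V$ is $\ell(\bar\lambda+\mu)$, so their multiplier sets are $\Lambda_0-\bar\lambda$ and $\Lambda_M-\bar\lambda$. The map $(t,b)\mapsto(t+\bar\lambda^\top b,\pi b)$ sends $F(B)+(\mathbb R_+\times\{0\})$ onto the corresponding set for the new data. It sends $\mathcal E$ onto the epigraph of $p_{\bar\lambda}|_V$, which is closed. This epigraph is therefore the new image set.

Since $p(b)=p_{\bar\lambda}(\pi b)-\bar\lambda^\top b$, it suffices to prove the theorem for the new data. We may thus assume that $d=m$ and

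$$\operatorname{ind}_B(\ell(\lambda))\ge m\qquad\forall\lambda\in\mathbb R^m\setminus\Lambda_0.\tag{3.3}$$

*Step 2: the convex case.* By Lemma 3.1 and (3.3), every blocking set of dimension less than $m$ meets $\Lambda_0$. If $\Lambda_0\neq\emptyset$, Lemma 3.4(b) yields (a).

*Step 3: the concave case.* Let $\Lambda_0=\emptyset$. Lemma 3.4(a) gives

$$p(b)+p(-b)\le0\qquad\forall b\in\mathbb R^m.\tag{3.4}$$

In particular, $p$ is finite. We claim that $p(b_1+b_2)\ge p(b_1)+p(b_2)$ for all $b_1,b_2$. For linearly dependent vectors this follows from (3.4) and homogeneity.

Suppose that $b_1,b_2$ are independent and that $3\varepsilon:=p(b_1)+p(b_2)-p(b_1+b_2)>0$. Choose $\lambda$ with $p_\lambda(b_1)=p_\lambda(b_2)=\varepsilon$. Then

$$p_\lambda(b_1+b_2)=-\varepsilon,\qquad p_\lambda(-b_1)\le-\varepsilon.\tag{3.5}$$

Let $\Pi$ be the plane spanned by $b_1,b_2$, let $Q$ be the orthogonal projection onto $\Pi$, and put $Z=\mathbb R_+b_1\cup\mathbb R_+b_2$. Lemma 3.3 with $C=Q^{-1}(Z)$ provides $\gamma>0$ such that

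$$p_\lambda(u)+\gamma\operatorname{dist}(u,\Pi)\ge0\quad\text{whenever }Qu\in Z.\tag{3.6}$$

The set $S=S(\lambda,\Pi,\gamma)$ has dimension $m-2$. By Lemma 3.1 and (3.3), the set
$$D(S)=\{v\in B:\ell(\lambda)^\top v+\gamma\operatorname{dist}(Gv,\Pi)<0\}$$
has index at least $2$, so it is connected. As $\ell(\lambda)^\top v\ge p_\lambda(Gv)$ on $B$, (3.6) shows that $QG$ maps $D(S)$ into $\Pi\setminus Z$.

Now let $u$ be $b_1+b_2$ or $-b_1$. Since $(p(u),u)\in\mathcal E$, there are $v_k\in B$ with $Gv_k\to u$ and $\limsup_k\ell(\lambda)^\top v_k\le p_\lambda(u)$. By (3.5), $v_k\in D(S)$ for large $k$, and $QGv_k\to u$. But $b_1+b_2$ and $-b_1$ lie in different components of the open subset $\Pi\setminus Z$ of $\Pi$. This contradicts connectedness and proves the claim.

Thus $-p$ is finite and sublinear, so $p=-\sigma_\Lambda$ for a compact convex set $\Lambda$. This is the formula in (b). The set $\Lambda$ is blocking, and it lies in every blocking set $S$, because $\sigma_\Lambda\le\sigma_S$. Lemma 3.2 then gives $\Lambda\subseteq\operatorname{co}\Lambda_M$. Finally, Lemma 3.1 and (3.3) provide $\lambda\in\Lambda$ with
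$$m\le\operatorname{ind}_B(\ell(\lambda))\le\dim\Lambda\le m.$$
In particular $\Lambda$ is not a point, so $p$ is concave and not convex. $\square$

## 4 KKT and Fritz John conditions under several constraints

Put $r_i(v)=\max\{G_iv,0\}$ for $i\in I$ and $r_i(v)=|G_iv|$ for $i\in J$. The linearized problem has the value
$$\nu=\inf\{a^\top v:v\in B,\ Gv\in-P\}\in\{0,-\infty\}.$$
Following [6], we consider the asymptotic condition

$$\left.\begin{array}{l}v_k\in B,\quad\|v_k\|\to+\infty,\quad a^\top v_k<0,\\ r_i(v_k)\to0,\quad i=1,\dots,m\end{array}\right\}\Longrightarrow\limsup_ka^\top v_k=0.\tag{4.1}$$

The following lemma uses the argument of [6, Theorem 5.2] and does not need (H).

**Lemma 4.1.** *The following are equivalent:*

*(a) (R) holds;*

*(b) there is $\rho\ge0$ such that $a^\top v+\rho\sum_ir_i(v)\ge0$ on $B$;*

*(c) $\nu=0$ and (4.1) holds.*

*Proof.* For each $v\in B$ there is $q\in P$ with $|(Gv+q)_i|=r_i(v)$ for all $i$. Hence (2.3) shows that (a) implies (b). Clearly (b) implies (c).

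If (a) fails, there are $v_k\in B$ with $a^\top v_k\le-1/2$ and $r_i(v_k)\to0$ for all $i$. If the sequence has a cluster point, then $\nu<0$. Otherwise $\|v_k\|\to+\infty$ and (4.1) fails. $\square$

We can now state our main result.

**Theorem 4.2.** *Consider problem (1.1), let $B$ be a closed cone, and assume (H). The following assertions are equivalent.*

*(a) There is $\lambda\in\mathbb R^m$, with $\lambda_i\ge0$ for $i\in I$, such that*
$$\nabla f(\bar x)+\sum_{i=1}^m\lambda_i\nabla g_i(\bar x)\in B^*.$$

*(b) $\mathcal E$ is convex and $(-1,0)\notin\mathcal E$.*

*(c) $\mathcal E$ is convex, $\nu=0$, and (4.1) holds.*

*(d) For each $i\in\{1,\dots,m\}$ there are $\rho\ge0$ and $\mu_i\in\mathbb R$, with $\mu_i\ge0$ if $i\in I$, such that*
$$[\nabla f(\bar x)+\mu_i\nabla g_i(\bar x)]^\top v+\rho\sum_{k\ne i}r_k(v)\ge0\qquad\forall v\in B.\tag{4.2}$$

*If (H) holds with $\{1,\dots,d\}$ in place of $\{1,\dots,d-1\}$, then convexity may be omitted from (b) and (c).*

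*Proof.* Assertion (a) implies (R), so (a) and (b) are equivalent by Theorem 3.5. Lemma 4.1 gives the equivalence of (b) and (c). If (a) holds, then (d) holds with $\mu_i=\lambda_i$ and $\rho=\max_k|\lambda_k|$.

Assume (d). Since $\mu_iG_iv\le|\mu_i|r_i(v)$, Lemma 4.1 gives (R). Consider the box

$$S_i=\{\lambda\in P^*:\lambda_i=\mu_i,\ |\lambda_k|\le\rho\text{ for }k\ne i\}.\tag{4.3}$$

Inequality (4.2) says that $a^\top v+\sigma_{S_i}(Gv)\ge0$ on $B$. As $S_i\subseteq P^*$, it follows that $t+\sigma_{S_i}(b)\ge0$ on $\mathcal E$.

If (a) failed, Theorem 3.5 would give $p=-\sigma_\Lambda$ with $\dim\Lambda\ge1$. Then $\sigma_\Lambda\le\sigma_{S_i}$, and so $\Lambda\subseteq S_i$ for every $i$. This forces $\Lambda=\{(\mu_1,\dots,\mu_m)\}$, a contradiction.

Finally, the strengthened assumption excludes case (b) of Theorem 3.5, so that (R) alone implies (a). $\square$

For one inequality, $F(B)+\mathbb R^2_+$ is a planar sector, which is convex exactly when its closure is. Moreover, when $\nu=0$ and $B=T(X;\bar x)$, condition (4.1) is condition (5.4) of [6]. Thus Theorem 4.2 contains [6, Theorem 5.2]. It also covers problems with many constraints for which no homology has to be computed.

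**Corollary 4.3.** *Assertions (a)–(d) of Theorem 4.2 are equivalent in each of the following cases.*

*(i) There is a subspace $L$ with $B+L\subseteq B$ and $\dim G(L)\ge m-1$.*

*(ii) $X$ is closed, $B=T(X;\bar x)$, and the set $\{\lambda\in P^*:-\ell(\lambda)\in N_M(X;\bar x)\}$ lies on a line.*

*Proof.* In both cases $d\le1$, so (H) is void. For (i), use (2.2). For (ii), use the inclusion $N_M(T(X;\bar x);0)\subseteq N_M(X;\bar x)$ from [14, Proposition 6.27(a)]. $\square$

When (H) fails, hidden convexity still appears in a Minkowski sum of images. The next result applies to all data and refines the convex hull criterion of [6, Theorem 4.1].

**Corollary 4.4.** *Let $\kappa$ be the least positive value of $\operatorname{ind}_B(\ell(\cdot))$ on $P^*\cap\operatorname{aff}\Lambda_M$, or $+\infty$ if there is none. Let $r\ge1$ be an integer with $r\kappa\ge d$. Then $\Lambda_0\ne\emptyset$ if and only if the set $\overline{\mathcal E+\dots+\mathcal E}$, with $r$ summands, is convex and does not contain $(-1,0)$.*

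*Proof.* This set is the image set for the cone $B^r$ and the map $(v_1,\dots,v_r)\mapsto F(v_1+\dots+v_r)$. These data have the same $\Lambda_0$ and $\Lambda_M$ as before. By Lemma 2.2(b), all indices are multiplied by $r$. Hence (H) holds for them, and Theorem 4.2 applies. $\square$

For $m=1$, the index assumption in the next theorem is void and the equivalence is part of [6, Theorem 5.1].

**Theorem 4.5.** *Let $J=\emptyset$, let $\bar x$ be a local solution to (1.1), and let $B=T(X;\bar x)$. Assume that no nonnegative combination of $\nabla f(\bar x),\nabla g_1(\bar x),\dots,\nabla g_m(\bar x)$ has index in $\{1,\dots,m-1\}$. Then $\mathcal E$ is convex if and only if there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, with*
$$\lambda_0\nabla f(\bar x)+\sum_{i=1}^m\lambda_i\nabla g_i(\bar x)\in[T(X;\bar x)]^*.$$
*If no such multipliers exist, the complement of $\mathcal E$ is convex.*

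*Proof.* Write $\mathbf 1=(1,\dots,1)\in\mathbb R^{m+1}$, and consider the data of the problem
$$\min\{\tau:\ F(v)-\tau\mathbf 1\le0,\ (v,\tau)\in B\times\mathbb R\}.$$
Their image set is $\mathcal E'=\{(t,y):y+t\mathbf 1\in\mathcal E\}$. Thus $\mathcal E'$ is convex exactly when $\mathcal E$ is, and the same holds for their complements.

By local optimality, $F(B)$ misses the open negative orthant, and hence so does $\mathcal E$. Therefore $\mathcal E'$ satisfies (R).

The Lagrangian gradient for the new data is $(F^\top\lambda,\,1-\mathbf 1^\top\lambda)$. Their KKT multipliers are thus the normalized FJ multipliers of (1.1). Their Mordukhovich multipliers lie in the $m$-dimensional hyperplane $\mathbf 1^\top\lambda=1$, on which the index equals $\operatorname{ind}_B(F^\top\lambda)$. So (H) holds, and Theorem 3.5 gives the result. $\square$

**Example 4.6.** For $1\le\kappa<n$, let $X_{n,\kappa}$ be the cone of vectors in $\mathbb R^n_+$ with at most $\kappa$ nonzero entries. Given $\xi$, put $N=\{i:\xi_i<0\}$. Shrinking the coordinates outside $N$ to zero and normalizing shows that the descent cone is homotopy equivalent to the $(\kappa-1)$-skeleton of the simplex with vertex set $N$. Hence the index is $0$ if $N=\emptyset$, is $+\infty$ if $1\le|N|\le\kappa$, and is $\kappa$ otherwise. So (H) holds for all $a,G$ whenever $m\le\kappa$.

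For the boundary of the second-order cone in $\mathbb R^{\kappa+1}$, a descent cone is empty, contractible, or homotopy equivalent to a $(\kappa-1)$-sphere. The same conclusion follows. By Lemma 2.2, it extends to finite products of these two kinds of cones and of closed convex cones.

The next example shows that both cases of Theorem 3.5 occur for every $m$. In particular, (H) does not make the convexity requirement redundant.

**Example 4.7.** Let $X=B=X_{m+1,m}$, with coordinates $x_0,\dots,x_m$. Let $\bar x=0$, $J=\emptyset$, $\theta>0$, and
$$f(x)=\theta\sum_{k=0}^mx_k-x_0,\qquad g_i(x)=\theta\sum_{k=0}^mx_k-x_i.$$
A nonzero feasible point has $x_1,\dots,x_m>0$, so $x_0=0$ and $f(x)>0$. Thus $\nu=0$. Since $F(B)+\mathbb R^{m+1}_+$ is a finite union of polyhedral cones, it is closed, and (R) holds. Assumption (H) holds by Example 4.6.

With $\lambda_0=1$, the KKT conditions read $\theta\sum_{k=0}^m\lambda_k\ge\lambda_i$ for $i=0,\dots,m$. They can be satisfied exactly when $\theta\ge1/(m+1)$. For these values $\mathcal E$ is convex. For smaller $\theta$ it is nonconvex and has a convex complement.

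Finally, none of the values $1,\dots,d-1$ can be allowed in (H).

**Example 4.8.** Let $1\le\kappa\le m-1$, $X=B=X_{m,\kappa}$, $\bar x=0$ and $J=\emptyset$. Take $f(x)=\sum_ix_i$ and $g_i(x)=-x_i$. Then $\Lambda_0=[0,1]^m$, so $d=m$, and the only finite positive index is $\kappa$.

For each unit coordinate vector $e_i$, we have $(1,-e_i)\in\mathcal E$. However, if $(t,b)\in\mathcal E$, then $b$ has at most $\kappa$ negative entries. The sum of the points $(1,-e_i)$ is therefore outside $\mathcal E$. Thus the KKT conditions hold and $\mathcal E$ is not convex.

## 5 Two converse results

We first fix the cone and let the functions vary, in the spirit of the theorem of Gould and Tolle [7] on constraint qualifications. No index assumption is made.

**Theorem 5.1.** *Fix a closed cone $B$, the number $m$, and the partition $I,J$. The following assertions are equivalent.*

*(a) For all $a,G$, one has $\Lambda_0\neq\emptyset$ if and only if $\mathcal E$ is convex and (R) holds.*

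*(b) For all $a,G$, one has $\Lambda_0\ne\emptyset$ as soon as the condition in Theorem 4.2(d) holds for one index $i$.*

*(c) For every linear map $A:\mathbb R^n\to\mathbb R^m$, the set $\overline{A(B)}$ is convex.*

*Proof.* Assume (c). This property passes to $B\times P$, because the sum of a convex set and a set with convex closure has convex closure. We may therefore use the slack data of Remark 2.3.

Let $S$ be a blocking set of dimension less than $m$. Then $\ell(S)$ spans a subspace $W$ of dimension at most $m$. Let $C$ be the closure of the orthogonal projection of the cone onto $W$. By (c), $C$ is convex, and $\sigma_{\ell(S)}\ge0$ on $C$. If $\ell(S)$ missed $C^*$, strict separation would give $z\in C^{**}=C$ with $\sigma_{\ell(S)}(z)<0$. Hence $\ell(S)$ meets $C^*$. As $\ell(S)\subseteq W$, this means that $S$ meets $\Lambda_0$.

Applying this to the box (4.3) proves (b). By Lemma 3.4(b), $\Lambda_0\ne\emptyset$ implies that $\mathcal E$ is convex, and it always implies (R). Conversely, if $\mathcal E$ is convex and (R) holds, separation yields $(1,\lambda)\in\mathcal E^*$, that is, $\lambda\in\Lambda_0$. This proves (a).

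Now suppose that (c) fails. Then $m\ge2$, and there are $A$ and $y\in\operatorname{co}A(B)\setminus\overline{A(B)}$. Choose a full-dimensional simplicial cone having $\mathbb R_+y$ as an edge, and so narrow that it meets $\overline{A(B)}$ only at $0$. After composing $A$ with an isomorphism, we may assume that this cone is $-\mathbb R^m_+$ and that $y=-e_1$.

By compactness, there is $c>0$ with $\max_kz_k\ge c\|z\|$ on $\overline{A(B)}$. It follows that

$$z_1+c^{-1}\sum_{k\ge2}\max\{z_k,0\}\ge0\tag{5.1}$$

on $A(B)$. By monotonicity and continuity, (5.1) also holds on $\overline{A(B)+P}$.

Take $a=0$ and $G=A$. Then $0\in\Lambda_0$. The point $(0,-e_1)$ belongs to $\operatorname{co}\mathcal E$, but by (5.1) it does not belong to $\mathcal E$. So (a) fails.

Next let $A_k$ denote the rows of $A$, and take $a=A_1^\top$, $G_1=0$ and $G_k=A_k$ for $k\ge2$. Inequality (5.1) gives (4.2) for $i=1$. Yet $(-1,0)\in\operatorname{co}F(B)$, so $\Lambda_0=\emptyset$. Thus (b) fails. $\square$

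Every cone in $\mathbb R$ is convex, so (c) always holds for $m=1$. This explains why [6, Theorem 5.2] needs no assumption on $X$.

Our second converse concerns a single problem. By its *image data* we mean the data of $\min\{t:b=0,\ (t,b)\in\mathcal E\}$. Their image set is again $\mathcal E$.

**Proposition 5.2.** *Assume (R). Then $\mathcal E$ is convex or has a convex complement if and only if the image data satisfy (H).*

*Proof.* If the image data satisfy (H), apply Theorem 3.5 to them. If $\mathcal E$ is convex, they satisfy (H) by Lemma 2.2(a).

Suppose that the complement $\{(t,b):t<p(b)\}$ is convex. Then $p$ is concave. Since $p(0)=0$ and $p>-\infty$, it is finite, and so $p=-\sigma_\Lambda$ for a compact convex set $\Lambda$. Put $s=\dim\Lambda$.

The cone $\mathcal E$ is invariant under the subspace $\{(t,b):t+\lambda^\top b=0\ \forall\lambda\in\Lambda\}$, whose projection onto the $b$-space has dimension $m-s$. By (2.2), the number $d$ of the image data is at most $s$.

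The descent cone at $\lambda$ is $\{(t,b):-\sigma_\Lambda(b)\le t<-\lambda^\top b\}$. Lowering $t$ to $-\sigma_\Lambda(b)$ shows that it is homotopy equivalent to $\mathbb R^m\setminus K$, where $K$ is the closed convex cone $\{b:\sigma_{\Lambda-\lambda}(b)\le0\}$.

If $K$ is not a subspace, then $\mathbb R^m\setminus K$ is star-shaped about any point of $(-K)\setminus K$, and the index is infinite. If $K$ is a subspace, the index equals its codimension. In that case $K$ is orthogonal to $\Lambda-\lambda$, so its codimension is at least $s$. Thus every index is at least $d$, and (H) holds. $\square$

## 6 An application to complementarity constraints

After introducing slack variables, a program with complementarity constraints has the form (1.1) with
$$X=\{(u,y,z):y\ge0,\ z\ge0,\ y^\top z=0\}.$$
The cone $B=T(X;\bar x)$ is the product of a subspace and of one copy of $X_{2,1}$ for each biactive index $j$, that is, each $j$ with $\bar y_j=\bar z_j=0$. Here $\Lambda_0$ and $\Lambda_M$ are the sets of multipliers for strong stationarity and M-stationarity, respectively.

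For a biactive $j$, consider the pair formed by the $y_j$- and $z_j$-components of $\ell(\lambda)$. Call it *negative* if both entries are negative, and *nonnegative* if both are nonnegative.

**Corollary 6.1.** *Assume that no $\lambda\in P^*\cap\operatorname{aff}\Lambda_M$ has between $1$ and $d-1$ negative pairs while all its other biactive pairs are nonnegative. Then $\bar x$ is strongly stationary if and only if $\nu=0$ and $F(B)+(\mathbb R_+\times P)$ is convex. If $\nu=0$ and $\bar x$ is not strongly stationary, this set has a convex complement.*

*Proof.* By Lemma 2.2 and Example 4.6, a finite index requires every biactive pair to be negative or nonnegative. It then equals the number of negative pairs, which is the biactive index of [9]. Hence (H) holds.

The set $F(B)+(\mathbb R_+\times P)$ is a finite union of polyhedral cones, so it equals $\mathcal E$. Consequently (R) is equivalent to $\nu=0$. Now apply Theorems 3.5 and 4.2. $\square$

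**Example 6.2.** For $0\le\theta\le1$, consider the following variant of an example of Scheel and Scholtes [15]:
$$\min\{\theta(y+z)-u:\ u-y\le0,\ u-z\le0,\ y,z\ge0,\ yz=0\}.$$
The origin is a solution. There are two active inequalities, so [6, Theorem 5.2] does not apply. Taking for $L$ the $u$-axis in (2.2) gives $d\le1$, so Corollary 6.1 does apply. A direct computation yields
$$p(b_1,b_2)=-\tfrac12(b_1+b_2)+\left(\theta-\tfrac12\right)|b_1-b_2|.$$
This function is convex exactly when $\theta\ge1/2$, and it is concave otherwise. Accordingly, the strong stationarity system $\lambda_1+\lambda_2=1$, $0\le\lambda_1,\lambda_2\le\theta$, is solvable exactly when $\theta\ge1/2$.

## Conclusions

Under the index gap (H), hidden convexity characterizes the KKT conditions for any finite number of inequality and equality constraints. The single-constraint theorem of [6] is a case in which (H) is void. Some restriction is unavoidable for $m\ge2$: Example 4.8 shows that the gap cannot be shortened, and Theorem 5.1 gives the exact restriction when the functions are allowed to vary. For $m\ge2$ our results concern the closed image. We have not determined when the closure can be removed beyond the piecewise polyhedral case.
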